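\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\pr}[1]{\mbox{\sl #1}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\begin{document}
\title{An exact declarative form of acceptability\\ with general orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
De Schreye and Serebrenik characterised LD-termination by general well-founded
orderings. Their exact condition refers to calls and computed answers, and their
clause-level conditions need rigidity or modes. We give a declarative,
clause-level condition that admits every well-founded ordering and is necessary
and sufficient for all definite programs, finite or countably infinite, and all
sets of atomic queries. It uses no rigidity, boundedness or modes. Instead, terms
are evaluated in an algebra. We determine exactly which algebras make the
condition sound, and which make it complete, for this class of programs, and we
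construct one compact algebra that does both.

For a finite program and a single query, finite algebras suffice, namely affine
algebras over the two-element field of dimension polynomial in the sizes of the
program, the query and the LD-tree. In contrast, over a finite signature
containing a constant and two unary functors, no computable algebra is sound and
complete for all finite programs. The Turing degrees that compute such an algebra
are exactly the PA degrees.
\end{abstract}

\section{Introduction}
Three things may be asked of a termination criterion for logic programs. It
should be \emph{declarative}, so that it is checked clause by clause, without
reference to unifiers or derivations. It should be \emph{exact}, so that it holds
precisely when the queries of interest terminate. And it should admit
\emph{general well-founded orderings}, because a lexicographic or path ordering is
often simple where every numerical measure is complicated.

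Each two of these requirements have been met together. The main theorem of
De Schreye and Serebrenik~\cite[Theorem 1]{DS} is exact and uses general
orderings, but it quantifies over calls and computed answers. Their rigid
order-acceptability~\cite[Theorem 2]{DS}, which also underlies
Polytool~\cite{Polytool}, checks the decreases on the clauses, but it is only
sufficient. Ruggieri's extension of acceptability~\cite{Ruggieri},
\cite[Theorem 6.8]{PRS} is declarative and exact for finite programs, but it uses
level mappings into $\mathbb N\cup\{\infty\}$ and a numerical bound on the query.
In~\cite{DS} all three requirements are met only for well-moded, simply moded
programs. The following example, adapted from that paper, shows the obstacle.

\begin{example}\label{ex:loop}
\[ q\leftarrow p(X).\qquad\qquad p(s(X))\leftarrow p(X). \]
All ground instances of the clauses decrease in the well-founded ordering
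$q>\cdots>p(s(0))>p(0)$, and yet $q$ does not terminate. As $q$ is ground, no
notion of bounded query that includes the ground ones can repair this.

Suppose instead that variables range over $\mathbb N\cup\{\infty\}$, with
$s(\infty)=\infty$. The clauses now have the instances $q\leftarrow p(\infty)$ and
$p(\infty)\leftarrow p(\infty)$, and the spurious proof disappears.
$\hfill\Box$\end{example}

This suggests changing the domain of the variables and leaving the orderings
unrestricted. Infinite terms are a natural candidate. Schneider-Kamp et
al.~\cite{SGST} use them to obtain a sound transformation of arbitrary definite
programs into rewrite systems. However, infinite terms lose the occur check.

\begin{example}\label{ex:occur}
\[ q\leftarrow \pr{eq}(X,s(X)),\,q.\qquad\qquad \pr{eq}(X,X). \]
The query $q$ fails finitely. In any domain where $s$ has a fixed point, a proof
would need the decrease $q>q$.
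$\hfill\Box$\end{example}

We define order-acceptability \emph{over an algebra} and prove the following.
\begin{itemize}
\item The condition is sound for all countable programs if and only if the algebra
is \emph{limit-closed}. It is complete if and only if the algebra is
\emph{faithful} to unification (Theorem~\ref{th:class}). All compact algebras and
all monotone algebras on complete lattices are limit-closed.
\item One explicit compact algebra $K$ has both properties. This gives a criterion
that meets all three requirements, for all definite programs and all sets of
atomic queries (Theorem~\ref{th:main}). Every proof by the main theorem
of~\cite{DS} converts into a proof over $K$ (Proposition~\ref{pr:transfer}).
\item For a finite program and a single query, a finite algebra suffices, and we
bound its size (Theorem~\ref{th:finite}).
\item Over a finite signature with a constant and two unary functors, we determine
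the Turing degrees that compute an algebra that is sound and complete for all
finite programs (Theorem~\ref{th:degrees}). In particular, no computable
replacement of the Herbrand universe has this property.
\end{itemize}

After the preliminaries, Section~3 proves the characterisation, and Section~4
treats finite and computable algebras. Section~5 explains how to apply the
condition. Section~6 contains examples, one of which is beyond rigid orderings
and beyond primitive recursive level mappings.

\section{Preliminaries}

\subsection{Logic programs}
We use the terminology of~\cite{Apt}. We fix a countable set $F$ of functors,
containing a constant, and countably infinitely many predicates of each arity. A
\emph{program} is a finite or countably infinite set of definite clauses. Infinite
programs arise, for instance, when a built-in is viewed as a table of facts.
Unification includes the occur check. A query \emph{LD-terminates} if it has no
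infinite SLD-derivation under the leftmost selection rule. For a finite program
this means that its LD-tree is finite.

We write $\pr{rel}(A)$ for the predicate of $A$. We write $p\sqsupseteq q$ for the
reflexive and transitive closure of ``some clause has $p$ in its head and $q$ in
its body'', and $p\simeq q$ if $p\sqsupseteq q$ and $q\sqsupseteq p$. The set
$\pr{Call}(P,S)$ consists of the variants of the atoms selected in LD-derivations
from queries in $S$.

\subsection{Orderings and algebras}
An \emph{ordering} is an irreflexive and transitive relation, such as the strict
part of a quasi-ordering. It is \emph{well-founded} if it has no infinite
descending sequence.

An \emph{algebra}, or pre-interpretation, is a non-empty set $D$ with an operation
$f_D\colon D^n\to D$ for each $f/n\in F$. A \emph{valuation} $v$ maps variables to
$D$ and extends to terms. It \emph{solves} an equation $s=t$ if $v(s)=v(t)$. A
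\emph{$D$-atom} is an expression $p(d_1,\ldots,d_n)$ with all $d_i\in D$. Applying
a valuation to all arguments in an atom or a clause gives a \emph{$D$-instance} of
it. A set of $D$-atoms is a \emph{$D$-model} of $P$ if it contains the head of a
$D$-instance of a clause of $P$ whenever it contains all the body atoms.

A \emph{$D$-derivation} rewrites finite sequences of $D$-atoms. Each step replaces
the first atom $a$ by $b_1,\ldots,b_n$, where $a\leftarrow b_1,\ldots,b_n$ is a
$D$-instance of a clause. A \emph{$D$-refutation} ends in the empty sequence. The
$D$-atoms that have a $D$-refutation form a $D$-model $M_D$. By induction on the
length of refutations, $M_D$ is contained in every $D$-model.

\subsection{Derivations as sets of equations}
A \emph{trace} from an atom $A$ is a finite or infinite sequence $c_1,c_2,\ldots$
of clauses of $P$, renamed apart from each other and from $A$, for which the
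following construction is possible. Start with $G_0=A$ and $E_0=\emptyset$. At step
$k$, the sequence $G_{k-1}$ must begin with an atom $p(s_1,\ldots,s_m)$, and $c_k$
must have a head $p(t_1,\ldots,t_m)$. Obtain $G_k$ by replacing that atom with the
body of $c_k$, and put $E_k=E_{k-1}\cup\{s_1=t_1,\ldots,s_m=t_m\}$.

We use two standard facts, in which clauses are taken up to renaming.
\begin{description}
\item[(T1)] A sequence of clauses is used by an LD-derivation from $A$ if and only
if it is a trace from $A$ in which every $E_k$ is unifiable. The $k$-th query is
then a variant of $G_k\sigma_k$, where $\sigma_k$ is an mgu of $E_k$.
\item[(T2)] The $D$-derivations from $D$-instances of $A$ are exactly the sequences
$v(G_0)$, $v(G_1),\ldots$, where $v$ solves $\bigcup_k E_k$ for some trace from $A$.
\end{description}
Fact (T1) follows by induction from the iteration property of mgu's~\cite{Apt}: if
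$\sigma$ is an mgu of $E$, then $E\cup E'$ is unifiable if and only if $E'\sigma$
is, and an mgu $\theta$ of $E'\sigma$ gives the mgu $\sigma\theta$ of $E\cup E'$.
Fact (T2) holds because $A,c_1,c_2,\ldots$ share no variables, so that their
valuations can be combined into one.

\section{Order-acceptability over an algebra}
We first recall the result to be improved. In~\cite{DS}, $P$ is called
\emph{order-acceptable with respect to $S$} if some well-founded ordering on atoms
modulo renaming satisfies $A>B_i\theta\sigma$ in the following situation:
$A\in\pr{Call}(P,S)$, $H\leftarrow B_1,\ldots,B_n$ is a renamed clause,
$\theta=\mathrm{mgu}(A,H)$, $\pr{rel}(B_i)\simeq\pr{rel}(A)$, and $\sigma$ is a
computed answer for $(B_1,\ldots,B_{i-1})\theta$. Theorem~1 of~\cite{DS} says that
this is equivalent to LD-termination of all queries in $S$.

Our definition involves no calls, unifiers or computed answers. It follows the
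pattern of Apt and Pedreschi~\cite{AP}. The set $C$ corresponds to the atoms of
finite level in~\cite{Ruggieri}.

\begin{definition}\label{def:acc}
Let $P$ be a program, $S$ a set of atomic queries and $D$ an algebra. $P$ is
\emph{order-acceptable with respect to $S$ over $D$} if there are a $D$-model $I$
of $P$, a set $C$ of $D$-atoms and a well-founded ordering $>$ on $C$ such that
\begin{enumerate}
\item $C$ contains every $D$-instance of every atom in $S$;
\item for every $D$-instance $a\leftarrow b_1,\ldots,b_n$ of a clause of $P$ and
every $i\in[1,n]$,
\[ a\in C\ \mbox{ and }\ b_1,\ldots,b_{i-1}\in I\qquad\mbox{imply}\qquad
   b_i\in C\ \mbox{ and }\ a>b_i. \]
\end{enumerate}
\end{definition}

The usual argument for acceptability shows what this condition means in an
arbitrary algebra.

\begin{lemma}\label{le:key}
$P$ is order-acceptable with respect to $S$ over $D$ if and only if no
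$D$-instance of an atom in $S$ has an infinite $D$-derivation.
\end{lemma}
\begin{proof}
A sequence $b_1,\ldots,b_n$ has an infinite $D$-derivation if and only if, for some
$i$, the atoms $b_1,\ldots,b_{i-1}$ are in $M_D$ and $b_i$ has an infinite
$D$-derivation. For the ``only if'' part, take the last of the $b_i$ to be selected.

Let $I$, $C$ and $>$ satisfy Definition~\ref{def:acc}, and suppose that $a\in C$
has an infinite $D$-derivation. Apply the observation to the result of its first
step. Since $M_D\subseteq I$, we obtain $b\in C$ with $a>b$ that again has an
infinite $D$-derivation. Repeating this contradicts well-foundedness. So no atom of
$C$ has an infinite $D$-derivation, and condition~1 gives the claim.

Conversely, let $I=M_D$ and let $C$ be the set of $D$-atoms without an infinite
$D$-derivation. Condition~1 holds by assumption. For $a\in C$ write $a\to b_i$ if
$a\leftarrow b_1,\ldots,b_n$ is a $D$-instance of a clause and
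$b_1,\ldots,b_{i-1}\in I$. By the observation, $b_i\in C$. An infinite $\to$-chain
from $a$ would concatenate into an infinite $D$-derivation from $a$. Hence the
transitive closure of $\to$ is a well-founded ordering on $C$, and it satisfies
condition~2.
\qed\end{proof}

Examples~\ref{ex:loop} and~\ref{ex:occur} show that an algebra can have too few or
too many solutions of equations. We exclude each defect separately.

\begin{definition}
A \emph{chain system} consists of pairwise disjoint finite sets of variables
$V_0,V_1,\ldots$ and, for each $k$ and each $x\in V_k$, one equation $x=t_x$, where
all variables of $t_x$ lie in $V_{k+1}$. An algebra $D$ is
\begin{itemize}
\item \emph{limit-closed} if every chain system has a solution in $D$;
\item \emph{faithful} if every finite set of equations that has a solution in $D$
is unifiable.
\end{itemize}
\end{definition}

If $F$ contains $s/1$, the Herbrand universe is faithful, but it does not solve the
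chain system $x_k=s(x_{k+1})$. The algebra of finite and infinite terms is not
faithful, since it solves $X=s(X)$.

\begin{lemma}\label{le:limit}
Let $D$ be limit-closed, and let $E_0\subseteq E_1\subseteq\cdots$ be finite
unifiable sets of equations. Then $\bigcup_kE_k$ has a solution in $D$.
\end{lemma}
\begin{proof}
Let $W_k$ be the set of variables of $E_k$, let $\sigma_k$ be an mgu of $E_k$, and
let $V_k$ be the set of variables of the terms $x\sigma_k$ with $x\in W_k$. By
composing the $\sigma_k$ with renamings we make the $V_k$ pairwise disjoint. Since
$\sigma_{k+1}$ unifies $E_k$, there is a substitution $\delta_k$ with
$x\sigma_{k+1}=x\sigma_k\delta_k$ for all $x\in W_k$.

For $y\in V_k$, the term $y\delta_k$ is a subterm of some $x\sigma_{k+1}$ with
$x\in W_k\subseteq W_{k+1}$, so its variables lie in $V_{k+1}$. Thus the equations
$y=y\delta_k$, for $k\geq0$ and $y\in V_k$, form a chain system. Let $u$ solve it.
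Then $u(x\sigma_k)=u(x\sigma_k\delta_k)=u(x\sigma_{k+1})$ for $x\in W_k$. We may
therefore define $v(x)=u(x\sigma_k)$, using any $k$ with $x\in W_k$. For an
equation $s=t$ of $E_k$ we get $v(s)=u(s\sigma_k)=u(t\sigma_k)=v(t)$.
\qed\end{proof}

Call $D$ \emph{sound} if, for all programs $P$ and all sets $S$ of atomic queries,
order-acceptability with respect to $S$ over $D$ implies LD-termination of all
queries in $S$. Call $D$ \emph{complete} if the converse implication always holds.

\begin{theorem}\label{th:class}
Let $D$ be an algebra.
\begin{enumerate}
\item $D$ is sound (for all programs, including the infinite ones) if and only if
it is limit-closed.
\item $D$ is complete if and only if it is faithful. This equivalence also holds
for completeness restricted to finite programs.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $D$ be limit-closed and let $A\in S$ have an infinite LD-derivation. By (T1)
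there is an infinite trace from $A$ in which all $E_k$ are unifiable. By
Lemma~\ref{le:limit} and (T2), some $D$-instance of $A$ has an infinite
$D$-derivation. By Lemma~\ref{le:key}, order-acceptability fails.

Conversely, take a chain system with no solution in $D$. List $V_k$ as a tuple
$\bar x_k$, and let $\bar t_k$ be the tuple of the corresponding right-hand sides.
Consider the program
\[ p_k(\bar t_k)\leftarrow p_{k+1}(\bar x_{k+1}).\qquad (k\geq0) \]
The query $p_0(\bar x_0)$ has an infinite LD-derivation, whose $k$-th query is a
variant of $p_k(\bar x_k)$. An infinite $D$-derivation
$p_0(\bar d_0),p_1(\bar d_1),\ldots$ would give the solution
$\bar x_k\mapsto\bar d_k$ of the chain system. So, by Lemma~\ref{le:key}, the
program is order-acceptable with respect to $\{p_0(\bar x_0)\}$ over $D$, and $D$
is not sound.

2. Let $D$ be faithful and suppose that order-acceptability fails. By
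Lemma~\ref{le:key} and (T2), some $A\in S$ has an infinite trace in which all $E_k$
are solvable in $D$. They are then all unifiable, and by (T1) $A$ does not
LD-terminate.

Conversely, let $\{s_1=t_1,\ldots,s_m=t_m\}$ be solvable in $D$ but not unifiable.
Consider the program with the single clause
\[ p(X_1,X_1,\ldots,X_m,X_m)\leftarrow p(X_1,X_1,\ldots,X_m,X_m). \]
The query $p(s_1,t_1,\ldots,s_m,t_m)$ fails at once. But it has a $D$-instance $a$
for which $a\leftarrow a$ is a $D$-instance of the clause. Order-acceptability
would require $a>a$, so $D$ is not complete.
\qed\end{proof}

Sound algebras are plentiful. Call an algebra \emph{compact} if it carries a
compact Hausdorff topology in which all operations are continuous. Finite algebras
are examples.

\begin{proposition}\label{pr:closed}
The following algebras are limit-closed: compact algebras; complete lattices with
weakly monotone operations; products of limit-closed algebras.
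\end{proposition}
\begin{proof}
Take a chain system with set of variables $V$. If $D$ is compact, the solutions of
each equation form a closed subset of the compact space $D^V$. The equations for
$V_0\cup\cdots\cup V_k$ have a common solution: assign $V_{k+1}$ arbitrarily and
evaluate downwards. By compactness all equations have a common solution.

In the second case, the map that sends $v$ to the valuation $x\mapsto v(t_x)$ is
monotone on the complete lattice $D^V$. It has a fixed point by Tarski's
theorem~\cite{Tarski}. In a product, solve the system in each component.
\qed\end{proof}

A monotone algebra on a complete lattice always solves $X=s(X)$, so it cannot
handle Example~\ref{ex:occur}. We now show that compactness, on the other hand, is
compatible with the occur check. We use a device of Braitt, Hobby and
Silberger~\cite{BHS}: a coordinate of a vector over the two-element field $\Ftwo$
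is carried along a path in a term, and $1$ is added to it on the way. We do this
for all paths at once, in such a way that the operations are also injective.

\begin{definition}\label{def:K}
A \emph{letter} is a pair $(i,\varepsilon)$ with $i\geq1$ an integer and
$\varepsilon\in\Ftwo$. An \emph{address} is either a finite, possibly empty, word
of letters followed by a functor, or an ultimately periodic infinite word of
letters. The algebra $K$ consists of all functions from addresses to $\Ftwo$. For
$f/n\in F$, the element $z=f_K(x_1,\ldots,x_n)$ is given by
\[
z(g)=\begin{cases}1&\text{if }g=f,\\ 0&\text{if }g\neq f,\end{cases}
\qquad\quad
z((i,\varepsilon)\pi)=\begin{cases}x_i(\pi)+\varepsilon&\text{if }i\leq n,\\
0&\text{if }i>n,\end{cases}
\]
where $g$ ranges over functors and $\pi$ over addresses.
\end{definition}

\begin{lemma}\label{le:K}
$K$ is compact and faithful. Moreover, if $v$ solves a finite set of equations $E$
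in $K$, then $E$ has an mgu $\sigma$ such that $v(x\sigma)=v(x)$ for all variables
$x$.
\end{lemma}
\begin{proof}
Give $K$ the product topology, which is compact and Hausdorff. Each coordinate of
$f_K(x_1,\ldots,x_n)$ depends on at most one coordinate of one argument, so $f_K$
is continuous.

Next we verify Clark's freeness axioms~\cite{Clark}.
\begin{itemize}
\item If $f\neq g$, the ranges of $f_K$ and $g_K$ are disjoint, since their
elements differ at the address $f$.
\item Each $f_K$ is injective, since
$x_i(\pi)=f_K(x_1,\ldots,x_n)((i,0)\pi)$.
\item Let the variable $X$ occur in $t$ at position $i_1\ldots i_m$, with
$m\geq1$. Put $w=(i_1,1)(i_2,0)\cdots(i_m,0)$ and $\pi=www\cdots$. For every
valuation $v$, applying the definition $m$ times gives
\[ v(t)(\pi)=v(t)(w\pi)=v(X)(\pi)+1. \]
Hence $v(t)\neq v(X)$.
\end{itemize}
Now run the Martelli--Montanari algorithm~\cite{MM} on $E$. Decomposition preserves
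the solutions in $K$ by injectivity. Deletion, orientation and variable elimination
preserve the solutions in any algebra. The algorithm fails only on a clash or on
the occur check, and in both cases the offending equation has no solution in $K$.
So if $v$ solves $E$, the algorithm ends with a solved form
$\{x_1=t_1,\ldots,x_r=t_r\}$ that $v$ solves. The substitution
$\sigma=\{x_1/t_1,\ldots,x_r/t_r\}$ is the required mgu.
\qed\end{proof}

We arrive at the main result.

\begin{theorem}\label{th:main}
For every program $P$ and every set $S$ of atomic queries, the following are
equivalent.
\begin{enumerate}
\item All queries in $S$ LD-terminate for $P$.
\item $P$ is order-acceptable with respect to $S$ over $K$.
\item $P$ is order-acceptable with respect to $S$ over some compact algebra.
\item $P$ is order-acceptable with respect to $S$ over some limit-closed algebra.
\end{enumerate}
\end{theorem}
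\begin{proof}
By Lemma~\ref{le:K} and Theorem~\ref{th:class}(2), 1 implies 2 and 2 implies 3. By
Proposition~\ref{pr:closed}, 3 implies 4. By Theorem~\ref{th:class}(1), 4 implies~1.
\qed\end{proof}

The implication from 4 to 1 puts no condition on the ordering except
well-foundedness. For infinite programs this freedom is necessary.

\begin{example}
Take the clauses $q\leftarrow\pr{number}(X),p(X)$ and $p(s(X))\leftarrow p(X)$,
and the facts $\pr{number}(s^n(0))$ for all $n$. The query $q$ has no infinite
derivation, so Theorem~\ref{th:main} applies. A level mapping would need
$|q|>|p(s^n(0))|\geq n$ for all $n$, so $q$ cannot have a finite level.
$\hfill\Box$\end{example}

\section{The results for finite and computable algebras}
The algebra $K$ is uncountable. How much smaller an algebra can be depends on
whether it may be chosen after the program and the query.

Call an algebra \emph{affine of dimension $m$} if it is an $m$-dimensional vector
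space over $\Ftwo$ and its operations are affine maps. Hobby~\cite{Hobby} proved
that for any two non-unifiable terms there is a finite algebra in which they never
take the same value. We need a quantitative form of this result, and obtain it by
compressing $K$.

\begin{lemma}\label{le:compress}
Let $E$ be a finite non-unifiable set of equations with $n$ distinct non-variable
subterms. Then $E$ has no solution in some affine algebra of dimension at most $n$.
\end{lemma}
\begin{proof}
$K$ is a vector space over $\Ftwo$, and its operations are affine. Let $T$ be the
set of subterms of $E$, and $T'$ the set of non-variable ones. Let $Y$ be the
subspace of those $y\in K^T$ that satisfy $y_s=y_t$ for every equation $s=t$ of
$E$. Define an affine map $L\colon Y\to K^{T'}$ by
\[ L(y)_s=y_s-f_K(y_{s_1},\ldots,y_{s_k})\qquad\mbox{for }s=f(s_1,\ldots,s_k)\in T'. \]
If $L(y)=0$, the valuation $X\mapsto y_X$ gives every $s\in T$ the value $y_s$, and
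so it solves $E$. By Lemma~\ref{le:K} this is impossible. Hence the image of $L$ is
a coset $z+U$ of a subspace $U$ with $z\notin U$. Choose a linear functional on
$K^{T'}$ that is $0$ on $U$ and $1$ at $z$. Its components are linear functionals
$\varphi_s\colon K\to\Ftwo$ such that
\begin{equation}\label{eq:one}
\sum_{s\in T'}\varphi_s(L(y)_s)=1\qquad\mbox{for all }y\in Y.
\end{equation}
Let $r\colon K\to\Ftwo^{T'}$ be the linear map $r(x)=(\varphi_s(x))_{s\in T'}$, and
let $D$ be its image. Choose a linear map $e\colon D\to K$ with $r(e(d))=d$ for all
$d\in D$. The operations
\[ f_D(d_1,\ldots,d_k)=r\bigl(f_K(e(d_1),\ldots,e(d_k))\bigr) \]
make $D$ an affine algebra of dimension at most $n$.

Suppose that $v$ solves $E$ in $D$, and put $y_s=e(v(s))$ for $s\in T$. Then
$y\in Y$. For $s=f(s_1,\ldots,s_k)\in T'$ we have
\[ r(y_s)=v(s)=f_D(v(s_1),\ldots,v(s_k))=r\bigl(f_K(y_{s_1},\ldots,y_{s_k})\bigr). \]
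So $r(L(y)_s)=0$, and in particular $\varphi_s(L(y)_s)=0$, for every $s\in T'$.
This contradicts~(\ref{eq:one}).
\qed\end{proof}

\begin{theorem}\label{th:finite}
Let $P$ be a finite program and $A$ an atom. Then $A$ LD-terminates if and only if
$P$ is order-acceptable with respect to $\{A\}$ over a finite algebra.

Suppose that $P$ has $c$ clauses, that $A$ and each clause contain at most $\ell$
occurrences of functors, and that the LD-tree of $A$ has $N$ nodes. Then the
algebra can be chosen affine of dimension at most $c\,\ell\,N(N+1)$.
\end{theorem}
\begin{proof}
Finite algebras are compact, so the ``if'' part follows from
Theorem~\ref{th:main}.

Let the LD-tree have $N$ nodes. Call a trace $c_1,\ldots,c_k$ from $A$ a
\emph{failure} if $E_{k-1}$ is unifiable and $E_k$ is not. By (T1),
$c_1,\ldots,c_{k-1}$ then leads to a node of the LD-tree. So $k\leq N$, and up to
renaming there are at most $cN$ failures. All subterms of $E_k$ occur in
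$A,c_1,\ldots,c_k$, so at most $\ell(N+1)$ of them are not variables.

For each failure take the algebra that Lemma~\ref{le:compress} gives for its $E_k$.
Let $D$ be the product of these algebras (a single point if there are no failures).
It is affine and its dimension is within the bound. By (T1), every infinite trace
from $A$ begins with a failure. The equations of this failure have no solution in
one factor of $D$, and hence none in $D$. By (T2) and Lemma~\ref{le:key}, $P$ is
order-acceptable with respect to $\{A\}$ over $D$.
\qed\end{proof}

On a finite set every ordering is well-founded. Thus Definition~\ref{def:acc},
with well-foundedness omitted, gives a finite set of first-order Horn sentences
that has a finite model exactly when $A$ LD-terminates.

The theorem does not extend to infinite sets of queries. For the clause
$p(s(X))\leftarrow p(X)$ and the queries $p(s^n(0))$, all terms $s^n(0)$ need
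different values. Also, the number of elements cannot be made subexponential in
$\ell$, even with algebras that are not affine.

\begin{example}
Let $P$ consist of the clause $H\leftarrow H$, and let $A$ be the query, where
\[ H=p([X_1,\ldots,X_{n-1},\pr{yes}\,|\,Z]),\qquad
   A=p([Y_1,\ldots,Y_{n-1},\pr{no}\,|\,W]). \]
Here $c=N=1$ and $\ell=n+1$, so $2^{2n+2}$ elements suffice. Suppose that $P$ is
order-acceptable with respect to $\{A\}$ over $D$. Then $A$ and $H$ have no common
$D$-instance. Take two lists of length $n$ over $\{\pr{yes},\pr{no}\}$ that differ
in position $j$, and prefix both with $n-j$ copies of $\pr{yes}$. One result is an
instance of the argument of $H$, and the other of the argument of $A$. So the two
results have different values in $D$, and hence so do the original lists.
Therefore $D$ has at least $2^n$ elements.
$\hfill\Box$\end{example}

We now ask for one algebra that serves all finite programs. Call $D$ \emph{exact
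for finite programs} if it is sound and complete for them. A set
$Z\subseteq\mathbb N$ \emph{computes} $D$ if $D$ is a $Z$-computable subset of
$\mathbb N$ with $Z$-computable operations. The set $Z$ has \emph{PA degree} if it
computes an infinite path through every infinite computable binary tree.

We use two classical facts (see~\cite{JS,Soare}). No computable set has PA degree.
A set of PA degree computes a model of every consistent, computably axiomatised
first-order theory in a computable language.

\begin{theorem}\label{th:degrees}
Let $F$ be finite and contain a constant and two unary functors. A set $Z$ computes
an algebra that is exact for finite programs if and only if $Z$ has PA degree. In
particular, there is a countable such algebra, but no computable one.
\end{theorem}
\begin{proof}
\emph{Only if.} Let $Z$ compute an algebra $D$ that is exact for finite programs.
By Theorem~\ref{th:class}(2), $D$ is faithful. Let $0,f,g$ be the given functors,
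and let $T\subseteq\{f,g\}^*$ be an infinite computable tree. For a word
$w=h_1\ldots h_n$ write $w(X)=h_1(\cdots h_n(X)\cdots)$ and
$\hat w=h_n(\cdots h_1(0)\cdots)$.

There is a finite program in which every query $\pr{ok}(\hat w)$ LD-terminates, and
succeeds exactly if $w\in T$. To obtain it, take a deterministic two-stack machine
that decides $T$, represent stacks by ground terms over $0,f,g$ and states by
predicates, and write each transition as a clause with one body atom and acceptance
as a fact. Add, for a new predicate $p$ and for $h\in\{f,g\}$, the clause
\[ p(h(X),W)\leftarrow\pr{ok}(h(W)),\ p(X,h(W)). \]
By K\"onig's lemma $T$ has an infinite path, so $p(X,0)$ does not LD-terminate. By
soundness and Lemma~\ref{le:key}, some $D$-atom $p(d,0_D)$ has an infinite
$D$-derivation. By (T2), faithfulness and (T1), the same sequence of clauses gives
an infinite LD-derivation from $p(X,0)$. The calls to $\pr{ok}$ in it terminate, so
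it uses the clauses for $p$ infinitely often, say with the functors
$h_1,h_2,\ldots$. All these calls succeed, so $h_1h_2\ldots$ is a path through $T$.

In the $D$-derivation, the first arguments $d_0=d,d_1,\ldots$ of the selected
$p$-atoms satisfy $d_{n-1}=(h_n)_D(d_n)$. Hence $d$ is a value of $w(X)$ for
$w=h_1\ldots h_n$. No other word $w'$ of length $n$ has this property, because
$w(X)=w'(Y)$ is not unifiable and $D$ is faithful. So $Z$ finds $h_1\ldots h_n$ by
searching through the words of length $n$ and the elements of $D$. Thus $Z$
computes a path through $T$.

\emph{If.} For every pair $(P,A)$ of a finite program and an atom, fix effectively
the renaming of each clause to be used at step $k$ of a trace. There are then
finitely many traces of each length. Regard the variables of $A$ and of these
clauses as new constants, distinct for distinct pairs. Let $\psi_{P,A,n}$ be the
disjunction, over the traces from $A$ of length $n$, of the conjunction of $E_n$.
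Let $\Theta$ consist of
\begin{itemize}
\item the sentences $\neg\exists\bar x\bigwedge E$, for all finite non-unifiable
sets $E$ of equations over $F$, where $\bar x$ lists the variables of $E$;
\item the sentences $\psi_{P,A,n}$ for which $A$ has an LD-derivation of $n$ steps
in $P$.
\end{itemize}
Both side conditions are decidable, so $\Theta$ is computably axiomatised. Every
finite part of $\Theta$ can be satisfied in the Herbrand universe. Indeed, for each
pair take the largest $n$ that occurs, and interpret the constants by a ground
unifier of $E_n$ for a trace given by (T1). This also satisfies $\psi_{P,A,m}$ for
$m<n$. So $\Theta$ is consistent, and $Z$ computes a model of it. Let $D$ be the
underlying algebra.

By the first group of sentences $D$ is faithful, and hence complete. Suppose that
$A$ does not LD-terminate for a finite program $P$. Then all $\psi_{P,A,n}$ hold,
so the finite traces whose equations are true in the model form an infinite,
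finitely branching tree. By (T2), an infinite branch gives an infinite
$D$-derivation from a $D$-instance of $A$. By Lemma~\ref{le:key}, $D$ is sound for
finite programs.
\qed\end{proof}

\section{A methodology for verifying order-acceptability over an algebra}
A proof by Theorem~\ref{th:main} has three steps. First, choose an algebra from
Proposition~\ref{pr:closed}. Second, choose $I$, which records the interargument
relations, and $C$, which records what is known about calls. Third, check the
clauses against a well-founded ordering. The algebra $K$ guarantees that a proof
exists, but a much coarser algebra is often enough.

For the first step, the total orderings of term rewriting can be used after
\emph{one point} is added. Let $\geq$ be a total well-founded quasi-ordering on
ground terms such that $s\geq t$ implies
$f(\ldots,s,\ldots)\geq f(\ldots,t,\ldots)$. Its equivalence classes are
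well-ordered, say with order type $\alpha$. Let $\rho(t)<\alpha$ be the position of
the class of $t$. On the set $D_\geq$ of ordinals $\leq\alpha$ define
\[ f_{D_\geq}(d_1,\ldots,d_n)=
   \sup\{\rho(f(t_1,\ldots,t_n))\mid\rho(t_i)\leq d_i\mbox{ for all }i\}. \]
These are monotone operations on a complete lattice, so $D_\geq$ is limit-closed.
By monotonicity of $\geq$, the arguments $\rho(t_1),\ldots,\rho(t_n)$ give the
value $\rho(f(t_1,\ldots,t_n))$. So valuations that avoid $\alpha$ correspond to
ground substitutions, and the only additional proof obligations are those in which
some variable has the value $\alpha$.

In the third step, decreases are needed only for mutually recursive predicates, as
in~\cite{DS}.

\begin{lemma}\label{le:mutual}
If $P$ has finitely many predicates, it suffices in Definition~\ref{def:acc} to
require $a>b_i$ when $\pr{rel}(a)\simeq\pr{rel}(b_i)$. The requirement $b_i\in C$
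is unchanged.
\end{lemma}
\begin{proof}
Put $a\succ b$ if $\pr{rel}(a)\sqsupseteq\pr{rel}(b)$ and either
$\pr{rel}(a)\not\simeq\pr{rel}(b)$ or $a>b$. This is an ordering on $C$. Along a
descending sequence the $\simeq$-class of the predicate changes only finitely
often, so $\succ$ is well-founded. It satisfies Definition~\ref{def:acc}.
\qed\end{proof}

Nothing is lost in passing from the procedural condition of~\cite{DS} to ours. In
particular, no larger ordinals are needed.

\begin{proposition}\label{pr:transfer}
Let $P$ be a finite program that is order-acceptable with respect to $S$ in the
sense of~\cite{DS}, and let $\rho$ be the ordinal rank function of the ordering on
$\pr{Call}(P,S)$. Let $I=M_K$, let $C$ be the set of $K$-instances of atoms in
$\pr{Call}(P,S)$, and order $C$ by the ordinals
\[ |a|=\min\{\rho(A)\mid A\in\pr{Call}(P,S),\ a\mbox{ is a $K$-instance of }A\}. \]
Then Definition~\ref{def:acc}, in the form of Lemma~\ref{le:mutual}, holds over $K$.
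\end{proposition}
\begin{proof}
Condition~1 holds since $S\subseteq\pr{Call}(P,S)$. Let
$a\leftarrow b_1,\ldots,b_n$ be a $K$-instance of a clause
$H\leftarrow B_1,\ldots,B_n$, with $a\in C$ and $b_1,\ldots,b_{i-1}\in M_K$. Choose
$A$ attaining the minimum for $a$, renamed apart from the clause. There is a
$K$-derivation from $a$ that uses this instance and then refutes
$b_1,\ldots,b_{i-1}$. By (T2) it comes from a trace from $A$ whose equations have a
solution $v$ with $v(B_i)=b_i$. By Lemma~\ref{le:K} these equations have an mgu
$\sigma$ with $v(B_i\sigma)=b_i$.

By (T1), $B_i\sigma$ is a variant of the atom selected after resolving $A$ with the
clause and refuting its first $i-1$ body atoms. So $B_i\sigma\in\pr{Call}(P,S)$, and
$b_i\in C$. If $\pr{rel}(B_i)\simeq\pr{rel}(A)$, then
$|a|=\rho(A)>\rho(B_i\sigma)\geq|b_i|$.
\qed\end{proof}

\section{Further examples}
The first example shows how a path ordering is used.

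\begin{example}
The recursive clauses of the distributive law program of~\cite{DS} are
\begin{eqnarray*}
&&\pr{dist}(X+Y,U+V)\leftarrow\pr{dist}(X,U),\pr{dist}(Y,V).\\
&&\pr{dist}(X*(Y+Z),T)\leftarrow\pr{dist}(X*Y+X*Z,T).\\
&&\pr{dist}((X+Y)*Z,T)\leftarrow\pr{dist}(X*Z+Y*Z,T).
\end{eqnarray*}
Let $S$ consist of the queries with a ground first argument. Following~\cite{DS},
let $\geq$ be the recursive path ordering for a well-ordered precedence with $*$
above $+$. Over $D_\geq$, let $I$ contain all atoms, let
$C=\{\pr{dist}(d,d')\mid d<\alpha\}$, and compare first arguments. By the subterm
property, an operation returns $\alpha$ if one of its arguments is $\alpha$. So, if
the head of a clause instance is in $C$, all variables of its first argument have
values below $\alpha$. The body atoms are then in $C$, and the required decreases
are the usual ground inequalities of the path ordering.
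$\hfill\Box$\end{example}

The second example separates our condition from the earlier clause-level ones. It
combines Ackermann's function with the pattern by which~\cite{DS} shows that
rigidity is not necessary.

\begin{example}
\begin{eqnarray*}
&&\pr{run}(M,s(N))\leftarrow\pr{run}(M,N).\\
&&\pr{run}(M,N)\leftarrow\pr{next}(M,M_1),\pr{ack}(N,N,R),\pr{run}(M_1,R).\\
&&\pr{next}(s(0),0).\\
&&\pr{ack}(0,N,s(N)).\\
&&\pr{ack}(s(M),0,R)\leftarrow\pr{ack}(M,s(0),R).\\
&&\pr{ack}(s(M),s(N),R)\leftarrow\pr{ack}(s(M),N,R_1),\pr{ack}(M,R_1,R).
\end{eqnarray*}
Let $S=\{\pr{run}(X,s^n(0))\mid n\geq0\}$.

Rigid order-acceptability requires each call to be equivalent to all its instances.
So $\pr{run}(s(0),0)$ and $\pr{run}(0,0)$ would be equivalent. It also requires a
decrease to each recursive body atom whose predecessors are consequences of the
program. This gives
\[ \pr{run}(s(0),0)>\pr{run}(0,s(0))>\pr{run}(0,0), \]
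a contradiction. The well-moded criterion of~\cite{DS} fails in the same way, since
the first argument of $\pr{run}$ must be an output, which the ordering has to
ignore. Ruggieri's criterion applies, but it forces the level of
$\pr{run}(s(0),s^n(0))$ to be finite and greater than that of
$\pr{run}(0,s^{\mathrm{Ack}(n,n)}(0))$, which is at least $\mathrm{Ack}(n,n)$. So no
primitive recursive level mapping works.

Now take $D=\mathbb N\cup\{\infty\}$, with $s_D(x)=x+1$, $s_D(\infty)=\infty$, and
all other functors constantly $0$. It is limit-closed by
Proposition~\ref{pr:closed}.
\begin{itemize}
\item Let $I$ contain all $\pr{run}$-atoms, the atom $\pr{next}(1,0)$, and every
$\pr{ack}(m,n,r)$ such that $r$ is finite if $m$ and $n$ are. This is a $D$-model.
\item Let $C$ contain every $\pr{run}(m,n)$ with $n$ finite, all
$\pr{next}$-atoms, and every $\pr{ack}(m,n,r)$ with $m$ and $n$ finite.
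\item Compare atoms with the same predicate lexicographically on their first two
arguments.
\end{itemize}
The set $C$ contains all $D$-instances of $S$. Consider a clause instance with its
head in $C$. In the first clause $n$ is finite, and $(m,n+1)>(m,n)$, even for
$m=\infty$. In the second clause the first two body atoms are in $C$. If they are in
$I$, then $m=1$, $m_1=0$ and $r$ is finite, so the last atom is in $C$ and
$(1,n)>(0,r)$. For $\pr{ack}$ the decreases are $(m+1,0)>(m,1)$,
$(m+1,n+1)>(m+1,n)$ and $(m+1,n+1)>(m,r_1)$, where $m$ and $n$ are finite, and
$r_1$ is finite by the choice of $I$. By Lemma~\ref{le:mutual} and
Theorem~\ref{th:main}, all queries in $S$ LD-terminate.
$\hfill\Box$\end{example}

\section{Conclusion}
We have shown that a declarative acceptability condition with arbitrary
well-founded orderings characterises LD-termination of definite programs, provided
that the clauses are read in a limit-closed and faithful algebra. The difficulty
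with boundedness reported in~\cite{DS} is thereby removed: a closure property of
the algebra, established once, replaces all restrictions on orderings, modes and
queries.

Several ingredients have earlier sources. Well-founded algebras are standard in
term rewriting~\cite{Zantema}, and Lucas~\cite{Lucas} uses models with well-founded
relations to prove operational termination. Acceptability has been studied over
constraint domains~\cite{Ruggieri,MR}, where the domain is part of the programming
language and the measure is a level mapping. In our setting the computation always
uses ordinary unification, and the algebra is a part of the proof.

The idea of capturing infinite derivations by infinite objects is used
in~\cite{SGST}, and Kunen~\cite{Kunen} used saturated structures to study negation.
An $\aleph_1$-saturated model of Clark's axioms is another faithful and
limit-closed algebra. The advantage of $K$ is that it is explicit, compact and
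affine, and its affine structure gives the bound in Theorem~\ref{th:finite}. The
qualitative part of that theorem can also be derived from Hobby's
theorem~\cite{Hobby} and Lemma~\ref{le:key}. Finite pre-interpretations were used
by Bruynooghe et al.~\cite{BVWD} to show that a query has no solutions.

Our proof that sound algebras are limit-closed uses infinite programs. For finite
programs alone we have determined the degrees that compute an exact algebra, but we
have not described the sound algebras structurally. Nor have we implemented the
method. Products of finite algebras with the algebras $D_\geq$ are a natural search
space for doing so.

\end{document}
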